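# Complexity Trichotomies for Equivalences in Answer Set Programming under Restricted Rule Arities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eiter, Fink, and Woltran determined the complexity of uniform and relativized equivalence for several standard classes of logic programs. We give a complete classification in terms of rule arities, where the arity of a rule counts its head atoms, positive body atoms, and negative body atoms. We consider finite propositional disjunctive programs, and each of the two compared programs ranges over a class given by an arbitrary, fixed, downward closed set of arities. For every pair of such classes, each of ordinary, strong, uniform, relativized strong, and relativized uniform equivalence is in P, coNP-complete, or $\Pi_2^P$-complete. (For the relativized notions, the alphabet is part of the input.) Explicit conditions on the arities decide which case holds. In particular, uniform equivalence is in coNP if the disjunctive rules of both programs have empty positive bodies, or if one program is positive and the other uses negation only in constraints.

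**Keywords:** answer set semantics, uniform equivalence, strong equivalence, computational complexity, trichotomy.

## 1 Introduction

A part of a logic program may be replaced by another one if the two behave alike in every admissible context. *Strong equivalence* [12] admits all programs as contexts, and *uniform equivalence* admits all sets of facts. The *relativized* versions of these notions admit only contexts over a given alphabet $A$.

Eiter, Fink, and Woltran [6] characterized these notions by models. They proved that uniform equivalence and both relativized notions are $\Pi_2^P$-complete, and they tabulated the complexity for pairs of Horn, normal, head-cycle free, positive, and arbitrary programs. Their table leaves open which kinds of rules cause the hardness. The answer depends on details which these five classes do not distinguish.

**Example 1.** The programs $\{a\vee b\}$ and $\{a\leftarrow \mathit{not}\,b;\ b\leftarrow\mathit{not}\,a\}$ are uniformly but not strongly equivalent. Here it matters where the negation occurs. We shall see that a program with negation only in constraints is uniformly equivalent to a positive program only if it is strongly equivalent to it.

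**Main Contributions.** We consider finite propositional programs from classes defined by downward closed sets of rule arities.

- For all pairs of such classes, we classify the complexity of ordinary, strong, uniform, relativized strong, and relativized uniform equivalence (Theorem 1). Horn, normal, positive, and arbitrary programs are four particular classes of this kind.
- We locate the $\Pi_2^P$-hardness of uniform equivalence exactly. Two patterns of arities give hardness, and every pair of classes avoiding both is in coNP. We also extend the coNP bound for two head-cycle free programs: only rules with a nonempty positive body need be head-cycle free (Corollary 1).
- We determine all polynomial cases, assuming $\mathrm{P}\ne\mathrm{NP}$. For uniform equivalence, these include classes for which ordinary equivalence is coNP-complete.
- We show that relativized strong and relativized uniform equivalence fall into the same case for every pair of classes.

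**Related Work.** Classes defined by arities are due to Truszczyński [14], who proved trichotomies for answer set existence and for reasoning with a single program. We order arities componentwise, so our classes admit constraints, as do those of [6]. His schema also provides constraint-free classes, which we do not classify.

After [6], equivalence was studied for further individual classes. Eiter et al. [5] showed that strong and uniform equivalence are coNP-complete for propositional stratified programs, and they found polynomial subcases. They also treat Horn programs extended by constraints with negation. This is the closest work to our pattern U1 and to the Horn case of Lemma 2. Fichte, Truszczyński, and Woltran [8] placed uniform equivalence of dual-normal programs in coNP. Other work extends the semantical characterizations to infinite theories [9], or to separate head and body alphabets [15, 17].

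We use the description of uniform equivalence by unfounded sets from [11]. Lemma 4 is a simple instance of the connection between minimal unfounded sets and loops studied in [10]. The case of strong equivalence is a direct analogue of the dichotomy for classical equivalence [3, 13]. Our reductions use saturation [7], a gadget from [14], and a reduction from [6] which goes back to [4]. The reduction for U1 compares the keys of two Horn theories; see [2] for related hardness results.

**Structure of the paper.** Section 2 fixes notation, and Section 3 provides the characterizations behind our algorithms. Section 4 states and proves the classification. Section 5 concludes.

## 2 Preliminaries

A *rule* $r$ has the form $H(r)\leftarrow B^+(r),\mathit{not}\,B^-(r)$, with finite sets of atoms and a disjunctively read head. It is a *constraint* if $H(r)=\emptyset$, and *proper* otherwise. It is *positive* if $B^-(r)=\emptyset$, *definite* if it is positive with one head atom, and *unary* if it is definite with at most one body atom. The empty rule is $\bot$. A *program* is a finite set of rules. Sets of atoms are identified with sets of facts.

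Interpretations are subsets of a finite set $V$ containing all atoms under consideration, and $\subset$ is strict inclusion. Classically, $r$ is the clause with positive literals $H(r)\cup B^-(r)$ and negated atoms $B^+(r)$. Conversely, we read clauses as positive rules.

The reduct of $P$ is $P^Y=\{H(r)\leftarrow B^+(r)\mid r\in P,\ B^-(r)\cap Y=\emptyset\}$. The set $\mathcal{AS}(P)$ of *answer sets* consists of all $Y$ which are minimal models of $P^Y$. We write

- $P\equiv Q$ if $\mathcal{AS}(P)=\mathcal{AS}(Q)$;
- $P\equiv_s^A Q$ if $P\cup R\equiv Q\cup R$ for all programs $R$ over $A$;
- $P\equiv_u^A Q$ if $P\cup F\equiv Q\cup F$ for all $F\subseteq A$.

The case $A=\emptyset$ gives $\equiv$, and $A=V$ gives strong and uniform equivalence, $\equiv_s$ and $\equiv_u$.

A pair $(X,Y)$ is in $\mathit{SE}(P)$ if $X\subseteq Y$, $Y\models P$, and $X\models P^Y$. It is *total* if $X=Y$. It is in $\mathit{UE}(P)$ if, in addition, no $(X',Y)\in\mathit{SE}(P)$ has $X\subset X'\subset Y$.

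Let $Y'\le_A Y$ mean that $Y'\subseteq Y$ and $Y'\cap A=Y\cap A$. A model is *$A$-minimal* if it is $\le_A$-minimal among the models. A rule is *head-cycle free* in $P$ [1] if no two of its head atoms lie in the same strongly connected component of the positive dependency graph of $P$. To *shift* a proper rule $r$ is to replace it by the rules $a\leftarrow B^+(r),\mathit{not}\,(B^-(r)\cup (H(r)\setminus\{a\}))$ for $a\in H(r)$.

**Proposition 1** ([6]; part (a) is from [16]).

(a) $P\equiv_s Q$ iff $\mathit{SE}(P)=\mathit{SE}(Q)$.

(b) $P\equiv_u Q$ iff $\mathit{UE}(P)=\mathit{UE}(Q)$, iff $\mathit{UE}(P)\subseteq\mathit{SE}(Q)$ and $\mathit{UE}(Q)\subseteq\mathit{SE}(P)$.

(c) $P\equiv_s^A Q$ iff $P\cup R\equiv Q\cup R$ for all unary programs $R$ over $A$, iff $\mathit{SE}^A(P)=\mathit{SE}^A(Q)$. Here
$$\mathit{SE}^A(P)=\{(X\cap A,Y)\mid (X,Y)\in\mathit{SE}(P),\ Y\in\mathcal{AS}(P\cup(Y\cap A))\}.$$

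(d) For positive $P$ and $Q$, each of $P\equiv_s^A Q$ and $P\equiv_u^A Q$ holds iff $P$ and $Q$ have the same $A$-minimal models.

(e) Shifting a head-cycle free rule preserves the answer sets.

(f) Strong equivalence is in coNP, and all five notions are in $\Pi_2^P$.

In (c), the total $A$-SE-model $(Y,Y)$ of [6] is written as $(Y\cap A,Y)$. Applying (e) to $P\cup F$ shows that such a shift also preserves uniform equivalence. For positive programs we write $\equiv^A$ for both relativized notions.

A CNF is *tractable* if it is Horn, dual Horn, or binary. Its satisfiability is then polynomial, also after adding unit clauses. Hence so are entailment of a clause and equivalence of two tractable CNFs, even of different kinds. Prime implicates are obtained by resolution and thus are of the same kind as the CNF.

**Types.** The *arity* of $r$ is the triple $(|H(r)|,|B^+(r)|,|B^-(r)|)$, written $hpn$. For instance, $a\vee b\leftarrow c$ has arity $210$. A *type* is a nonempty set $\Delta\subseteq\mathbb N^3$ which is downward closed in the componentwise order. A *$\Delta$-program* has all its arities in $\Delta$. In particular, $\{\bot\}$ is a $\Delta$-program for every $\Delta$. We write $0\infty0\in\Delta$ if $0p0\in\Delta$ for all $p$, and we use $\infty00$ likewise.

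**Definition 1.** A type $\Delta$ is

- *positive* if $001\notin\Delta$;
- *deterministic* if $200,101\notin\Delta$, that is, all proper rules are definite;
- *Schaefer* if all $hpn\in\Delta$ have $h+n\le1$, or all have $p\le1$, or all have $h+p+n\le2$;
- *saturating* if $200,120\in\Delta$;
- *simple* if it is deterministic, or both positive and Schaefer.

Programs of a Schaefer type are tractable CNFs. A type is not simple iff it contains $101$, or contains $\{200,001\}$, or is positive and not Schaefer.

## 3 Characterizations

### 3.1 Uniform Equivalence

Let $Y\models P$. We call a *nonempty* set $U\subseteq Y$ *$P$-unfounded* (in $Y$) if $Y\setminus U\models P^Y$. Constraints play no role here, since the constraints of $P^Y$ hold in every subset of $Y$. The non-total UE-models are the pairs $(Y\setminus U,Y)$ with $U$ minimal unfounded. For $X\subseteq Y$, we have $Y\in\mathcal{AS}(P\cup X)$ iff $X$ meets every $P$-unfounded set.

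By Proposition 1(b), $P\equiv_u Q$ thus holds iff the programs have the same models and, in each model, every unfounded set of either program contains an unfounded set of the other.

We also note:
$$\text{if $Q$ is positive and $P$ has the same models as $Q$, then } \mathit{SE}(Q)\subseteq\mathit{SE}(P). \tag{1}$$
Indeed, $(X,Y)\in\mathit{SE}(Q)$ gives $X\models P$. Hence $X\models P^X$, and $P^Y\subseteq P^X$.

**Lemma 1.** *Let $P$ and $Q$ have the same models. Then $P\equiv_u Q$ iff*

*(i) $\mathit{UE}(Q)\subseteq\mathit{SE}(P)$, and*

*(ii) no non-total $(X,Y)\in\mathit{SE}(P)$ satisfies $Y\in\mathcal{AS}(Q\cup X)$.*

*Proof.* Condition (i) is necessary by Proposition 1(b). It implies that every $Q$-unfounded set contains a $P$-unfounded set. Condition (ii) says precisely that every $P$-unfounded set $Y\setminus X$ contains a $Q$-unfounded set. □

**Lemma 2.** *Let $Q$ be positive, and let $P$ have negation only in constraints. Then $P\equiv_u Q$ iff $P\equiv_s Q$.*

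*Proof.* Suppose $P\equiv_u Q$. By (1), it suffices to show $\mathit{SE}(P)\subseteq\mathit{SE}(Q)$. Let $(X,Y)\in\mathit{SE}(P)$. Since $Y\models Q\cup X$, there is a minimal model $Y'$ of $Q\cup X$, and $Y'\in\mathcal{AS}(Q\cup X)=\mathcal{AS}(P\cup X)$.

The set $X$ satisfies the proper rules of $P$, which belong to every reduct. It satisfies the constraints of $P^{Y'}$ because $X\subseteq Y'$. Minimality of $Y'$ gives $X=Y'$. So $X\models Q$, and $(X,Y)\in\mathit{SE}(Q)$. □

**Lemma 3.** *Suppose that every rule of $P$ with two or more head atoms has an empty positive body. Then $(X,Y)\in\mathit{SE}(P)$ is a UE-model iff, for each $a\in Y\setminus X$, the closure of $X\cup\{a\}$ under the definite rules of $P^Y$ is $Y$. In particular, UE-model checking is polynomial.*

*Proof.* The closure is contained in $Y$, so it satisfies the constraints of $P^Y$. It contains $X$, so it satisfies the disjunctive facts of $P^Y$. Hence it is the least model of $P^Y$ containing $X\cup\{a\}$. □

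**Lemma 4.** *Suppose that every proper rule of $P$ with a nonempty positive body has the form $a\leftarrow b$. Consider the graph on $V$ with an edge $b\to a$ for each such rule. In any model $Y$ of $P$, the minimal unfounded sets are exactly the strongly connected components contained in $Y$ which are unfounded.*

*Proof.* Let $U$ be unfounded. Both $Y$ and $Y\setminus U$ are closed under successors, so $U$ is a union of components. Choose a component $K\subseteq U$ with no incoming edge from $U\setminus K$. It has no incoming edge from $Y\setminus U$ either, so $Y\setminus K$ satisfies the rules $a\leftarrow b$. It satisfies the other proper rules of $P^Y$, since these have empty bodies and hold in $Y\setminus U$. Thus $K$ is unfounded.

So every unfounded set is a union of components and contains an unfounded component. The claim follows. □

### 3.2 Relativized Equivalence of Positive Programs

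An *$A$-clause* is a clause whose negated atoms all belong to $A$. For positive $P$, let $\Pi(P)$ be the set of its prime implicates which are $A$-clauses, and let
$${\uparrow}P=\{Y\mid Y'\models P\text{ for some }Y'\le_A Y\}.$$

**Lemma 5.** *For positive $P$, the models of $\Pi(P)$ form the set ${\uparrow}P$. For positive $P$ and $Q$, the following are equivalent:*

*(i) $P\equiv^A Q$;*

*(ii) $\Pi(P)=\Pi(Q)$;*

*(iii) every $A$-minimal model of $Q$ satisfies $P$, and $P\models\Pi(Q)$;*

*(iv) every $A$-minimal model of either program satisfies the other.*

*Proof.* We have $Y\notin{\uparrow}P$ iff $P$ entails the clause $\bigvee_{a\notin Y}a\vee\bigvee_{a\in Y\cap A}\neg a$. Its subclauses are exactly the $A$-clauses false in $Y$. This proves the first claim.

The truth of an $A$-clause is preserved upwards along $\le_A$. So the $A$-clauses entailed by $P$ are those true throughout ${\uparrow}P$. Moreover, ${\uparrow}P$ is the upward closure of its minimal elements, which are the $A$-minimal models. By Proposition 1(d), both (i) and (ii) are equivalent to ${\uparrow}P={\uparrow}Q$, and this equality implies (iii) and (iv).

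Conversely, if every $A$-minimal model of $Q$ satisfies $P$, then ${\uparrow}Q\subseteq{\uparrow}P$. If $P\models\Pi(Q)$, then ${\uparrow}P\subseteq{\uparrow}Q$. So each of (iii) and (iv) implies the equality. □

## 4 Computational Complexity

We fix types $\Delta_1$ and $\Delta_2$. An instance consists of a $\Delta_1$-program $P$, a $\Delta_2$-program $Q$, and, for the relativized notions, a set $A$. The pair of types *covers* a pattern from Table 1 if one type contains the first set of the pattern and the other type contains the second.

| Pattern | First set | Second set |
|---|---|---|
| S1 | $210,120,101$ | $200,120$ |
| S2 | $210,120,001$ | $200,120,001$ |
| U1 | $120,001$ | $110,001$ |
| U2 | $210,001$ | $200,001$ |
| U3 | $210,001$ | $101$ |
| U4 | $111$ | $200$ |
| U5 | $111$ | $101$ |
| U6 | $210,101$ | $200$ |
| O1 | $210$ | $210$ |
| O2 | $210$ | $110,\infty00$ |
| R1 | $110,0\infty0$ | $110,020$ |
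| R2 | $120$ | $120$ |

*Table 1: Patterns of Arities.*

| Notion | Condition I | Condition II |
|---|---|---|
| $\equiv_s$ | never holds | some type is not Schaefer |
| $\equiv_u$ | S1 or S2 is covered | some type is not Schaefer, or one of U1–U6 is covered |
| $\equiv$ | some type contains $\{200,120,001\}$, or one type is saturating and the other is not simple | some type is not simple, or O1 or O2 is covered |
| $\equiv_s^A$, $\equiv_u^A$ | as for $\equiv$ | Condition II for $\equiv$ holds, or some type is not Schaefer or contains $\{110,020,001\}$, or R1 or R2 is covered |

*Table 2: Conditions for Hardness.*

**Theorem 1.** *Fix types $\Delta_1,\Delta_2$ and a notion of equivalence from Table 2. Deciding equivalence of a finite propositional $\Delta_1$-program and $\Delta_2$-program is*

- *$\Pi_2^P$-complete, if Condition I holds;*
- *coNP-complete, if Condition I fails and Condition II holds;*
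- *in P, otherwise.*

Table 3 lists some instances in which both types are the downward closure of the given arities. Entries other than P are completeness results.

| Arities | $\equiv$ | $\equiv_s$ | $\equiv_u$ | $\equiv_s^A,\equiv_u^A$ |
|---|---|---|---|---|
| $200,110,020$ | P | P | P | P |
| $110,101$ | coNP | P | P | coNP |
| $210$ | coNP | P | P | coNP |
| $120,001$ | P | P | coNP | coNP |
| $111$ | coNP | P | coNP | coNP |
| $200,120,101$ | $\Pi_2^P$ | coNP | coNP | $\Pi_2^P$ |
| $210,120,001$ | $\Pi_2^P$ | coNP | $\Pi_2^P$ | $\Pi_2^P$ |

*Table 3: Some Instances of Theorem 1.*

Theorem 1 follows from Proposition 1(f) and Theorems 2–8 below.

We use the following notation in reductions. Each variable $v$ has two atoms $v,\bar v$, which stand for its literals, and $\bar\ell$ is the complement of $\ell$. The set of these atoms is $L$. An *assignment* is a set containing exactly one atom from each *pair* $\{v,\bar v\}$. We let $\phi=\gamma_1\wedge\dots\wedge\gamma_m$, where $m\ge1$ and $\gamma_j=\ell_{j1}\vee\ell_{j2}\vee\ell_{j3}$; literals may be repeated. With fresh atoms $C=\{c_1,\dots,c_m\}$, put
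$$G=\{v\vee\bar v\mid v\text{ a variable}\}\cup\{c_j\vee\bar\ell\mid 1\le j\le m,\ \ell\in\gamma_j\},\qquad N=\{\leftarrow\mathit{not}\,c\mid c\in C\}.$$
Part (b) of the next lemma adapts a gadget from [14].

**Lemma 6.** *(a) If $\Delta$ is not Schaefer, one can construct in polynomial time a $\Delta$-program whose models are exactly the satisfying assignments of $\phi$.*

*(b) The answer sets of $G\cup N$, and of its shifted version, are the sets $M\cup C$ with $M$ a satisfying assignment.*

*Proof.* (a) The type can express the clauses $v\vee\bar v$ and $\neg v\vee\neg\bar v$, as well as three-literal clauses with some fixed pattern of signs. Given the former clauses, a literal $\ell$ can be written as $\ell$ or as $\neg\bar\ell$. So each $\gamma_j$ can be given the available pattern.

(b) The answer sets are the minimal models of $G$ which contain $C$. Such a model cannot contain both $v$ and $\bar v$, since either could be removed. So it is $M\cup C$ for an assignment $M$. This set is minimal iff no $c_j$ can be removed, that is, iff each $\gamma_j$ has a literal $\ell$ with $\bar\ell\notin M$. Proposition 1(e) covers the shifted version. □

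For the second level, we use formulas $\Phi=\forall W\exists Z\,\phi$ in which $\ell_{j1}$ and $\ell_{j2}$ are literals over $Z$, for all $j$. Their truth is $\Pi_2^P$-hard to decide. Indeed, an arbitrary clause $\ell_1\vee\ell_2\vee\ell_3$ can be replaced by $u_1\vee u_2\vee u_3$ and the clauses $\bar u_i\vee\bar u_i\vee\ell_i$, with fresh existential variables $u_i$. Let $L_Z$ be the set of literals over $Z$, let $s$ be fresh, and put
$$\begin{aligned}S={}&\{v\vee\bar v\mid v\in W\cup Z\}\cup\{\leftarrow v,\bar v\mid v\in W\}\\ &\cup\{s\leftarrow z,\bar z;\ z\leftarrow s;\ \bar z\leftarrow s\mid z\in Z\}\cup\{\ell_{j1}\leftarrow\bar\ell_{j2},\bar\ell_{j3}\mid 1\le j\le m\}.\end{aligned}$$
This program belongs to every saturating type. Its models are the satisfying assignments of $\phi$, and the sets $I^*=I\cup L_Z\cup\{s\}$ for all assignments $I$ to $W$. The model $I^*$ is minimal iff $I$ has no satisfying extension.

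### 4.1 Complexity of Strong and Uniform Equivalence

With variables $x_a,y_a$ for $a\in X$ and $a\in Y$, the set $\mathit{SE}(P)$ is defined by a CNF $\sigma_P$. It consists of the clauses $x_a\to y_a$ and, for each $r\in P$, the clauses
$$\bigvee_{a\in H(r)\cup B^-(r)}y_a\vee\bigvee_{a\in B^+(r)}\neg y_a,\qquad \bigvee_{a\in H(r)}x_a\vee\bigvee_{a\in B^-(r)}y_a\vee\bigvee_{a\in B^+(r)}\neg x_a .$$
If $P$ has a Schaefer type, then $\sigma_P$ is tractable and of the corresponding kind.

**Theorem 2.** *If both types are Schaefer, then $\equiv_s$ is in P. Otherwise, $\equiv_s$, $\equiv_u$, $\equiv_s^A$, and $\equiv_u^A$ are coNP-hard.*

*Proof.* In the first case, test whether $\sigma_P$ and $\sigma_Q$ are equivalent. In the second, compare the program from Lemma 6(a) with $\{\bot\}$, taking $A=V$. By Proposition 1(a,b), they are equivalent iff $\phi$ is unsatisfiable. □

**Theorem 3.** *If S1 or S2 is covered, then $\equiv_u$ is $\Pi_2^P$-hard. Otherwise, it is in coNP.*

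*Proof.* We start with membership.

Suppose first that some type, say $\Delta_2$, is not saturating. Then the proper rules of every reduct of $Q$ are all Horn or all dual Horn. Given $X\subseteq Y\models Q$ and $a\in Y$, we can thus decide in polynomial time whether $Q^Y$ has a model between $X$ and $Y\setminus\{a\}$. So $Y\in\mathcal{AS}(Q\cup X)$ and $(X,Y)\in\mathit{UE}(Q)$ can be checked in polynomial time. Lemma 1 gives membership in coNP.

Now let both types be saturating. If one of them contains $210$ and $001$, then the other is positive, since S2 is not covered. The former also lacks $101$, since S1 is not covered. By Lemma 2, the problem is strong equivalence, which is in coNP.

Otherwise, each type is positive or lacks $210$. We test that the models coincide and that both inclusions of Proposition 1(b) hold. The inclusion $\mathit{UE}(P)\subseteq\mathit{SE}(Q)$ follows from (1) if $\Delta_1$ is positive. If $210\notin\Delta_1$, it is a coNP test by Lemma 3. The other inclusion is symmetric.

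For hardness, obtain $S'$ from $S$ by replacing each rule $z\vee\bar z$, $z\in Z$, with the rules $z\vee\bar z\leftarrow\ell$ for all $\ell\in L_Z$. The models of $S'$ are those of $S$ together with the assignments $I$ to $W$. Here we use that the rule for each $\gamma_j$ has an atom of $L_Z$ in its body.

*Pattern S2.* Let $P=S'\cup\{\leftarrow\mathit{not}\,s\}$ and $Q=S\cup\{\leftarrow\mathit{not}\,s\}$. The models of both are the sets $I^*$. The proper subsets of $I^*$ satisfying the reduct of $Q$ are the satisfying assignments which extend $I$. For $P$, we get these and $I$. The maximal ones coincide iff $I$ has a satisfying extension. So $P\equiv_u Q$ iff $\Phi$ is true.

*Pattern S1.* With a fresh atom $a$, let $Q=S\cup\{a\}$ and
$$P=S'\cup\{z\vee\bar z\leftarrow a\mid z\in Z\}\cup\{a\leftarrow s;\ a\leftarrow\mathit{not}\,s\}.$$
The models of both are the models of $S$ extended by $a$. If a model does not contain $s$, the two reducts are classically equivalent.

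Consider a model $I^*\cup\{a\}$. Its proper subsets satisfying $Q$ are the sets $M\cup\{a\}$, where $M\supseteq I$ is a satisfying assignment. For the reduct of $P$, we get these sets, the sets $M$ themselves, and $I$. Again, the maximal ones coincide iff $I$ has a satisfying extension. □

**Corollary 1.** *Deciding $P\equiv_u Q$ is in coNP if, in both programs, every rule with a nonempty positive body is head-cycle free.*

*Proof.* Shift the proper rules with a nonempty positive body; this leaves the positive dependency graph unchanged. Then apply Lemma 3 and Proposition 1(b). □

A remark after the $\Pi_2^P$-hardness proof in the arXiv version of [6] proposes a variant of that reduction. In the variant, one program is positive and the only negation in the other is in a constraint. By Lemma 2, no such reduction exists unless $\mathrm{coNP}=\Pi_2^P$. The conclusion drawn there, that one occurrence of negation suffices, is nevertheless correct, as our reduction for S1 shows.

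We turn to the boundary between P and coNP. With fresh atoms $T=\{t,d_1,\dots,d_m\}$, put
$$\begin{aligned}K&=\{d_j\leftarrow\bar\ell_{j1},\bar\ell_{j2};\ t\leftarrow d_j,\bar\ell_{j3};\ d_j\leftarrow t\mid 1\le j\le m\}\cup\{\ell\leftarrow t,\bar\ell\mid\ell\in L\},\\ K'&=T\cup\{\ell\leftarrow\bar\ell\mid\ell\in L\}.\end{aligned}$$
These programs have the following properties.

- (K1) Every model of $K'$ satisfies $K$.
- (K2) If $\phi$ is unsatisfiable, every model of $K$ which meets all pairs contains $L\cup T$. Indeed, it contains an assignment, which falsifies some clause. So it contains $t$, and then all of $L\cup T$.
- (K3) If an assignment $M$ satisfies $\phi$, then $M^+=M\cup\{d_j\mid\bar\ell_{j1},\bar\ell_{j2}\in M\}$ is a model of $K$.

**Theorem 4.** *If one of U1–U6 is covered, then $\equiv_u$ is coNP-hard.*

*Proof.* In each case we construct programs which are uniformly equivalent iff $\phi$ is unsatisfiable.

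*Pattern U1.* Add $\leftarrow\mathit{not}\,a$ to $K$ and to $K'$, for all $a\in V=L\cup T$. Then $V$ is the only model of either program. The minimal unfounded sets of the second program are the pairs. By (K1), they are unfounded for the first. By (K2) and (K3), every unfounded set of the first program contains a pair iff $\phi$ is unsatisfiable.

*Patterns U2 and U3.* Let $Q=G\cup N$. Obtain $P$ from $Q$ by replacing each rule $c_j\vee\bar\ell$ with the rules $c_j\vee\bar\ell\leftarrow c_i$, $1\le i\le m$. The programs have the same models, all of which contain $C$. Every $Q$-unfounded set is $P$-unfounded.

Let $\phi$ be unsatisfiable, and let $U$ be $P$-unfounded in $Y$. If $C\not\subseteq U$, then $Y\setminus U$ contains some $c_i$ and thus satisfies $G$. So $U$ is $Q$-unfounded. If $C\subseteq U$, take an assignment contained in $Y$ and a clause $\gamma_j$ which it falsifies. Then $\{c_j\}\subseteq U$ is $Q$-unfounded. Hence $P\equiv_u Q$.

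If $M$ satisfies $\phi$, then $Y=M\cup C$ is an answer set of $Q$. It is not one of $P$, since $M\models P^Y$. This settles U2. For U3, shift $Q$.

*Patterns U4–U6.* Let $Q=G\cup\{c_i\vee c_j\mid i\ne j\}$. We view $Q$ as a graph whose vertex covers are its models. To obtain $P$, shift $Q$ and replace each rule $c_j\leftarrow\mathit{not}\,\bar\ell$ with the rules
$$c_j\leftarrow c_i,\mathit{not}\,\bar\ell\quad\text{(for U4, U5)},\qquad\text{or}\qquad c_j\vee\bar\ell\leftarrow c_i\quad\text{(for U6)},$$
for $1\le i\le m$. The rules $\bar\ell\leftarrow\mathit{not}\,c_j$ remain, so $P$ and $Q$ have the same models. By (1), every $Q$-unfounded set is $P$-unfounded.

Suppose $P\not\equiv_u Q$. Then some $P$-unfounded set $U$ in a model $Y$ contains no $Q$-unfounded singleton. That is, each $u\in U$ has a neighbor outside $Y$.

If $u\in L$, such a neighbor would make $u$ a fact of $P^Y$. Hence $U\subseteq C$. Likewise $C\subseteq Y$, since otherwise a rule $c_j\leftarrow\mathit{not}\,c_i$ would make an element of $U$ a fact of $P^Y$. Now take $c_j\in U$. It has a neighbor $\bar\ell\notin Y$, and the replacement rules force $c_i\in U$ for all $i$. So every clause has a literal $\ell$ with $\bar\ell\notin Y$. Any assignment contained in $Y$ therefore satisfies $\phi$.

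Conversely, if $M$ satisfies $\phi$, then $Y=M\cup C$ is a minimal model of $Q$, whereas $M\models P^Y$. So $P\not\equiv_u Q$. This settles U4 and U6. For U5, shift $Q$. □

**Theorem 5.** *If both types are Schaefer and none of U1–U6 is covered, then $\equiv_u$ is in P.*

*Proof.* We first test classical equivalence, and we assume from now on that it holds. Call a Schaefer type *tame* if it is positive or contains none of $120$, $210$, $111$.

If $Q$ has a tame type, then $\mathit{UE}(Q)\subseteq\mathit{SE}(P)$ can be decided in polynomial time. For positive $Q$, it holds by (1). Otherwise Lemma 4 applies, and the non-total UE-models of $Q$ are the solutions of the tractable CNFs
$$\sigma_Q\wedge\bigwedge_{a\in U}(y_a\wedge\neg x_a)\wedge\bigwedge_{a\notin U}(y_a\to x_a),$$
where $U$ ranges over the strongly connected components. We test whether each of these entails $\sigma_P$.

By Proposition 1(b), this settles the case of two tame types. So let $\Delta_1$ contain $001$ and one of $120$, $210$, $111$.

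*Case 1: $120\in\Delta_1$.* Then $h+n\le1$ throughout $\Delta_1$. So $\sigma_P$ is Horn, and $P$ has negation only in constraints. If $\Delta_2$ is positive, we are done by Lemma 2 and Theorem 2. Otherwise $110\notin\Delta_2$, since U1 is not covered. Then $\Delta_2$ is tame, and it remains to test condition (ii) of Lemma 1.

Call $b\in Y$ *supported* in $Y$ if some $r\in Q$ has $H(r)\cap Y=\{b\}$ and $B^-(r)\cap Y=\emptyset$. The proper rules of $Q$ have empty positive bodies, so nonempty subsets of $Q$-unfounded sets are $Q$-unfounded. For $X\subseteq Y\models Q$, it follows that $Y\in\mathcal{AS}(Q\cup X)$ iff every $b\in Y\setminus X$ is supported in $Y$.

For each atom $a$, we look for a violation $(X,Y)$ of (ii) with $a\in Y\setminus X$. Start with $(\emptyset,\{a\})$ and apply two steps until nothing changes:

- fire a definite clause of $\sigma_P$;
- add to $X$ an atom of $Y$ which is not supported in $Y$.

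An unsupported atom of $Y$ is unsupported in every superset of $Y$. So every violation with $a\in Y$ contains the computed pair componentwise. Hence a violation with $a\in Y\setminus X$ exists iff the computed pair satisfies the negative clauses of $\sigma_P$ and has $a\notin X$.

*Case 2: $\Delta_1$ contains $210$ or $111$.* Then $\sigma_P$ is dual Horn, and $110,001\in\Delta_1$.

Suppose that $\Delta_2$ is not deterministic. We use in turn that the patterns are not covered.

- By U4 and U5, $111\notin\Delta_1$. So $210\in\Delta_1$.
- By U3, $101\notin\Delta_2$. So $200\in\Delta_2$.
- By U2, $\Delta_2$ is positive.
- By U6, $101\notin\Delta_1$.

Thus Lemma 2 and Theorem 2 apply.

Finally, let $\Delta_2$ be deterministic. If $120\in\Delta_2$, then $\Delta_2$ is positive, since U1 is not covered. In this case, the prime implicates of $Q$ are Horn, and they are also dual Horn, being those of $P$. We replace $Q$ by the set of all its implied clauses with at most one literal of each sign. This is a strongly equivalent positive program, by Proposition 1(d).

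So we may assume that $Q$ has a tame type and that its proper rules are unary. Again only condition (ii) remains. Let $\mathrm{cl}$ denote closure under the proper rules of $Q$. For $X\subseteq Y\models Q$, we have $Y\in\mathcal{AS}(Q\cup X)$ iff $Y\subseteq\mathrm{cl}(X)$. This is expressed by the dual Horn clauses
$$y_a\to\bigvee\{x_b\mid a\in\mathrm{cl}(\{b\})\},\qquad a\notin\mathrm{cl}(\emptyset).$$
For each atom $c$, we test the satisfiability of these clauses together with $\sigma_P\wedge y_c\wedge\neg x_c$. □

### 4.2 Complexity of Ordinary and Relativized Equivalence

**Theorem 6.** *If Condition I for $\equiv$ holds, then $\equiv$, $\equiv_s^A$, and $\equiv_u^A$ are $\Pi_2^P$-hard. Otherwise, they are in coNP.*

*Proof.* For membership, it suffices to treat the relativized notions. By Proposition 1(c), we may guess a distinguishing context $R$ which is unary; for $\equiv_u^A$, we guess a set of facts. If neither type is saturating, answer set checking for $P\cup R$ and $Q\cup R$ is polynomial, as in the proof of Theorem 3. So we also guess the distinguishing answer set.

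Otherwise, we may assume that $\Delta_1$ is saturating. Since Condition I fails, $\Delta_1$ is positive and $\Delta_2$ is simple.

Let $\Delta_2$ be deterministic. Then $Q\cup R$ has at most one answer set, which we can compute. If it has none, then $P\cup R\not\equiv Q\cup R$ iff $P\cup R$ has a model. If it has the answer set $Y$, the programs differ iff $Y\not\models P\cup R$ or some model of $P\cup R$ does not contain $Y$. These are NP conditions.

Let $\Delta_2$ be positive and Schaefer. Then $A$-minimality for $Q$ and membership in ${\uparrow}Q$ reduce to satisfiability tests for $Q$ with unit clauses. So Lemma 5(iii) is a coNP condition.

For hardness, take $A=\emptyset$. If a type contains $\{200,120,001\}$, we use that $S\cup\{\leftarrow\mathit{not}\,s\}\equiv\{\bot\}$ iff $\Phi$ is true, as in [7].

Now let $\Delta_1$ be saturating and $\Delta_2$ not simple. The answer sets of $S$ are exactly the satisfying assignments iff $\Phi$ is true. If $\Delta_2$ is positive, compare $S$ with the program from Lemma 6(a). That program is positive and its models form an antichain, so they are its answer sets. Otherwise, compare $S\cup C$ with $G\cup N$ or its shifted version, using Lemma 6(b). □

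**Theorem 7.** *Each of $\equiv$, $\equiv_s^A$, and $\equiv_u^A$ is coNP-hard whenever its Condition II holds.*

*Proof.* If a type is not simple, Lemma 6 yields a program of that type which has an answer set iff $\phi$ is satisfiable. We compare it with $\{\bot\}$.

*Patterns O1 and O2.* Let the variables be $v_1,\dots,v_k$, where $v_1$ does not occur in $\phi$. With fresh atoms $e_i$, put
$$\begin{aligned}E_0&=\{v_j\leftarrow e_i\mid 1\le j\le i\le k\},\\ E&=E_0\cup\{e_1\leftarrow v_1;\ \leftarrow e_k\}\cup\{e_i\leftarrow e_{i-1},v_i\mid 1<i\le k\},\\ E'&=E_0\cup\{\leftarrow v_1,\dots,v_k\}.\end{aligned}$$
Let $Y_i=V\setminus\{v_i,\bar v_i,e_i,\dots,e_k\}$. These sets are pairwise incomparable, and each satisfies $K\cup K'\cup E\cup E'$. Moreover, $E$ entails $E'$, and a model of $E_0$ which misses the pair $\{v_i,\bar v_i\}$ is contained in $Y_i$.

A model of $K'\cup E'$ omits some $v_i$, and hence the whole pair. So the $Y_i$ are the maximal models both of $K'\cup E$ and of $K'\cup E'$.

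If $\phi$ is unsatisfiable, then by (K2) every model of $K\cup E$ misses a pair. So the $Y_i$ are its maximal models as well. If $\phi$ is satisfiable, choose a satisfying assignment $M$ with $v_1\notin M$. By (K3), $M^+$ is a model of $K\cup E$, and it lies in no $Y_i$.

Now exchange head and body in every rule. This complements the models, so the answer sets of the new programs are the complements of the maximal models of the old ones. The programs $K\cup E$ and $K'\cup E$ turn into programs with arities at most $210$. The program $K'\cup E'$ turns into one with arities at most $110$ or $k00$. This gives hardness for O1 and O2, and completes the proof for $\equiv$.

The relativized notions inherit these results. Theorem 2 covers types which are not Schaefer. For the remaining cases, let $A=L$ and
$$J=\{\leftarrow v,\bar v\mid v\text{ a variable}\}\cup\{c_j\leftarrow\ell\mid 1\le j\le m,\ \ell\in\gamma_j\}.$$

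*A type containing $\{110,020,001\}$.* If $M$ satisfies $\phi$, then $J\cup N\cup M$ has an answer set. Conversely, let $J\cup N\cup R$ have an answer set, with $R$ over $A$. It contains $C$, and each $c_j$ must be derived by a rule of $J$. So it contains a consistent set of literals meeting every clause. Hence $J\cup N$ is equivalent to $\{\bot\}$, under either notion, iff $\phi$ is unsatisfiable.

*Patterns R1 and R2.* The reduction for R1 is that of [6]. Some $A$-minimal model of $J$ contains $C$ iff $\phi$ is satisfiable. Adding a positive constraint just removes the $A$-minimal models which violate it. So $J\equiv^A J\cup\{\leftarrow c_1,\dots,c_m\}$ iff $\phi$ is unsatisfiable. For R2, add $g_1\leftarrow c_1$ and $g_j\leftarrow g_{j-1},c_j$ ($1<j\le m$) to both programs, with fresh atoms $g_j$, and use the constraint $\leftarrow g_m$ instead. □

The polynomial cases need two lemmas. Call a positive Schaefer type *compact* if it contains none of the sets $\{120\}$, $\{210\}$, $\{110,0\infty0\}$, $\{110,\infty00\}$.

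**Lemma 7.** *(a) For $Q$ of a fixed compact type, $\Pi(Q)$ is computable in polynomial time.*

*(b) Given $Q$, $A$, and a positive rule $r$, one can decide in polynomial time whether some $A$-minimal model of $Q$ violates $r$, in each of the following cases:*

*(i) $Q$ has a fixed compact type, and $|B^+(r)|$ is bounded by a constant;*

*(ii) $Q$ is positive, dual Horn, and of a type without $210$, and $|B^+(r)|\le1$.*

*Proof.* (a) If $Q$ is binary, so are its prime implicates. Let the type be Horn. Then $Q$ consists of facts, rules $a\leftarrow b$, and negative clauses. Each resolution step has a parent with at most two literals, and so does not increase the maximal clause length. If this length is bounded by a constant, we test all short clauses for entailment. Otherwise the type contains $0\infty0$ and lacks $110$. We then delete the facts from the constraints and remove subsumed clauses. The dual Horn case is symmetric.

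(b)(i) We look for a model $Y$ of $Q$ which violates $r$ and in which each $b\in B^+(r)\setminus A$ is the only true literal of some clause of $\Pi(Q)$. There are polynomially many choices of these clauses, and each choice amounts to a set of unit conditions.

An $A$-minimal model $Y$ violating $r$ has this property, since $Y\setminus\{b\}\notin{\uparrow}Q$. Conversely, given such a $Y$, take an $A$-minimal model $Y'\le_A Y$. The false literals of the chosen clauses remain false in $Y'$. So $Y'$ contains $B^+(r)$ and violates $r$.

(b)(ii) If $B^+(r)\subseteq A$, any model violating $r$ lies above an $A$-minimal one violating $r$, and one satisfiability test suffices. So let $B^+(r)=\{b\}$ with $b\notin A$. We need a model $Y$ violating $r$ with $Y\setminus\{b\}\notin{\uparrow}Q$, for then every $A$-minimal model below $Y$ contains $b$.

The program $Q$ consists of implications between atoms, unit constraints, and positive clauses. Let $D$ be the set of atoms from which $b$ is reachable along implications, including $b$. The greatest subset of $Y\setminus\{b\}$ satisfying the implications is $Y\setminus D$. Thus $Y\setminus\{b\}\notin{\uparrow}Q$ iff $Y$ contains an atom of $D\cap A$, or $Y\setminus D$ falsifies a positive clause of $Q$. Each choice of such an atom or clause amounts to a set of unit conditions. □

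Call a program *flat* if

- (α) it is a tractable CNF and all its proper rules are facts, or
- (β) it is a dual Horn CNF and all its proper rules are unary.

**Lemma 8.** *Both relativized notions can be decided in polynomial time*

*(a) for two flat programs;*

*(b) for a positive flat program and a positive program of Schaefer type.*

*Proof.* Let $P$ be flat, and let $\mathrm{cl}$ be closure under its proper rules. For $F\subseteq A$, the only possible answer set of $P\cup F$ is $\mathrm{cl}(F)$. Use variables $f_a$ for $F$ and $y_a$ for $Y$. The relation $Y\in\mathcal{AS}(P\cup F)$ is defined by the clauses of $P$ over the $y_a$, the clauses $f_a\to y_a$ for $a\in A$, and
$$y_a\to\bigvee\{f_b\mid b\in A,\ a\in\mathrm{cl}(\{b\})\},\qquad a\notin\mathrm{cl}(\emptyset). \tag{2}$$
The clauses (2) are dual Horn. In case (α), they are implications or unit clauses. So the CNF is tractable, and $\equiv_u^A$ is the equivalence of two such CNFs.

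Next, $(F,Y)\in\mathit{SE}^A(P)$ iff $Y\models P$, $Y=\mathrm{cl}(Y\cap A)$, $F\subseteq Y\cap A$, and $\mathrm{cl}(F)\cap A=F$. The first two conditions are expressed by the clauses of $P$ and by (2) with $y_b$ in place of $f_b$. The other two need only unit clauses and implications. This CNF is again tractable, and Proposition 1(c) completes (a).

For (b), let $P$ be positive and flat. Its arities are at most $110$, or it consists of facts and negative clauses. In both cases it belongs to a compact type, so $\Pi(P)$ is computable. Its $A$-minimal models are the models $Y$ with $Y=\mathrm{cl}(Y\cap A)$, which we have just defined by a tractable CNF. Hence both parts of Lemma 5(iii), with the roles of the programs exchanged, are polynomial entailment tests. □

**Theorem 8.** *Each of $\equiv$, $\equiv_s^A$, and $\equiv_u^A$ is in P whenever its Condition II fails.*

*Proof.* We first treat $\equiv_e^A$ for $e\in\{s,u\}$. Both types are simple and Schaefer, neither contains $\{110,020,001\}$, and none of O1, O2, R1, R2 is covered.

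In several cases we compute a positive flat program $R$ such that
$$P\equiv_e^A Q\quad\text{implies}\quad Q\equiv_e^A R. \tag{3}$$
Then $P\equiv_e^A Q$ holds iff both programs are equivalent to $R$, and Lemma 8 decides this.

*Case 1: some type, say $\Delta_1$, is not positive.* Then $\Delta_1$ is deterministic and lacks $110$ or $020$. So $P$ is flat, of kind (α) or (β), respectively. If $\Delta_2$ is not positive either, Lemma 8(a) applies.

Let $\Delta_2$ be positive, and let $\mathrm{cl}$ be closure under the proper rules of $P$. Let $\mathcal B$ consist of those subsets of $A$ which have at most one element or equal $B^+(r)\setminus\mathrm{cl}(\emptyset)$ for a constraint $r\in P$. Let $R$ consist of the proper rules of $P$ and the constraints $\leftarrow B$ for all $B\in\mathcal B$ with $Q\cup B$ unsatisfiable. Then $R$ is positive and flat.

To verify (3), suppose $P\equiv_u^A Q$, and let $F\subseteq A$. If $\mathrm{cl}(F)\models P$, then $\mathrm{cl}(F)$ is an answer set of $Q\cup F$, and hence it satisfies $R$. If $\mathrm{cl}(F)\not\models P$, then $\mathrm{cl}(B)\not\models P$ for some $B\in\mathcal B$ with $B\subseteq F$:

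- In case (α), take $B=B^+(r)\setminus\mathrm{cl}(\emptyset)$ for a constraint $r$ violated by $\mathrm{cl}(F)$.
- In case (β), $\mathrm{cl}(F)$ is the union of the sets $\mathrm{cl}(B)$ with $B\subseteq F$ and $|B|\le1$. Models of $P$ are closed under union, so one of these sets is not a model.

Then $P\cup B$ has no answer set, so $Q\cup B$ is unsatisfiable, and $\mathrm{cl}(F)\not\models R$. We obtain $R\equiv_u^A P\equiv_u^A Q$. Since $Q$ and $R$ are positive, also $Q\equiv_s^A R$.

*Case 2: both types are positive, and one of them, say $\Delta_1$, contains $120$ or $\{110,0\infty0\}$.* Then $P$ is Horn. If $P\equiv^A Q$, then $\Pi(Q)=\Pi(P)$ is Horn as well.

If $020\notin\Delta_2$, then $Q$ and $\Pi(Q)$ are dual Horn. Let $R$ consist of all $A$-clauses implied by $Q$ with at most one literal of each sign. If $\Pi(Q)$ is Horn, then $R$ is classically equivalent to $\Pi(Q)$. So (3) holds by Lemma 5.

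If $110\notin\Delta_2$, every clause of $Q$ is positive or negative. Let $R$ consist of the atoms implied by $Q$ and the constraints of $Q$. Positive clauses are $A$-clauses. So if $\Pi(Q)$ is Horn, each nonempty positive clause of $Q$ contains an implied atom. Then $R$ is classically equivalent to $Q$, and (3) holds.

Otherwise $110,020\in\Delta_2$. As R1 is not covered, neither type contains $0\infty0$. So the bodies in $P$ have bounded size, and $120\in\Delta_1$. As R2 is not covered, $120\notin\Delta_2$. A Schaefer type containing $020$ contains neither $210$ nor $\infty00$. Thus $\Delta_2$ is compact, and we test Lemma 5(iii) using Lemma 7(a) and (b)(i).

*Case 3: both types are positive, and Case 2 does not apply.* If both are compact, we compare $\Pi(P)$ and $\Pi(Q)$. A type which is not compact now contains $210$ or $\{110,\infty00\}$. It is therefore dual Horn, and its bodies have size at most one.

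If exactly one type is compact, we test Lemma 5(iii) using Lemma 7(a) and (b)(i). If neither is compact, then neither contains $210$, because O1 and O2 are not covered. We then test Lemma 5(iv) using Lemma 7(b)(ii).

It remains to treat $\equiv$. Here both types are simple, and O1 and O2 are not covered. Replace each program of deterministic type by its answer set, viewed as a set of facts, or by $\{\bot\}$ if it has none. Replace its type by $\{000,100\}$. A simple type which is not deterministic is positive, is Schaefer, and contains $200$. So it contains neither $120$ nor $0\infty0$. The resulting pair therefore falls under Case 3, which we apply with $A=\emptyset$. □

## 5 Conclusion and Further Work

For finite propositional programs, we have classified five notions of equivalence over all pairs of downward closed arity classes. Each problem is in P, coNP-complete, or $\Pi_2^P$-complete, and the case can be read from the arities.

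Three questions are not settled here. The first concerns arity classes which forbid constraints, as admitted in [14]. The second concerns the bounded relativization of [6], in which only a constant number of atoms lies outside $A$. The third is to combine arities with conditions on the dependency graph, for which Corollary 1 is a first step. On such classes the two relativized notions can differ in complexity, as [6] shows for head-cycle free programs.
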